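\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,dsfont}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\X}{{\cal X}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Eb}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathds{1}}


\begin{document}
\title{A short proof of the limit theorems for recursive kernel regression on functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Amiri, Crambes and Thiam gave the asymptotic bias and variance, the exact almost sure rate and the limit distribution of a family of recursive kernel regression estimators with functional covariate. We derive all three results, with the same constants, from one identity and two fourth moment bounds. The ratio is not expanded and the response is not truncated. For the last two results, a finite fourth moment replaces the exponential moment condition, and the logarithmic conditions on the bandwidth are removed. An example shows that no lower moment is sufficient.
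\end{abstract}

\noindent{\it Keywords~:} Functional data, recursive kernel estimators, moments of a ratio, law of the iterated logarithm, asymptotic normality.\\
\noindent{\it MSC~:} 62G08,~~62G20,~~60F15.

\section{Introduction}\label{intro}
In many prediction problems, the explanatory variable is a curve. A standard model for this situation is
$$Y=r(\X)+\varepsilon,$$
in which $Y$ is real, $\X$ takes its values in a semi-normed space, and the operator $r$ is only required to be regular. The monograph of \cite{FV} develops kernel estimation of $r$, and \cite{FMV} computed the constants in the bias, the variance and the limit law of the kernel estimator.

When the curves arrive one after another, it is convenient to give each of them its own bandwidth, so that the estimate at a point can be updated without reading the past data again. \cite{Amiri} studied a family of such estimators in finite dimension, and \cite{ACT} carried it over to functional covariates. The latter paper contains three theorems: an evaluation of the bias and the variance, a law of the iterated logarithm, and a central limit theorem. Their proofs go through eight lemmas. The variance is read from an expansion of a ratio quoted from \cite{Collomb}. For the other two theorems, the response is truncated at a logarithmic level, and the effect of the truncation is followed through the mean, the variance and the higher moments. The almost sure rate then comes from the invariance principle of \cite{Jain}. \cite{AT} use the same truncation for mixing data. Central limit theorems for related recursive estimators were later given by \cite{Slaoui} and \cite{Merai}. We know of no later simplification of the three original proofs.

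The aim of this note is to prove the three theorems more simply, by means of two observations. First, the error $\Delta_n$ of the estimator satisfies $\Delta_n=G_n+\delta_n\Delta_n$, where $G_n$ is a sum of independent variables and $\delta_n$ is the relative fluctuation of the denominator. One application of the Cauchy--Schwarz inequality to this identity gives the variance, and a second one gives the bias. Second, the basic bandwidth assumption of \cite{ACT} already implies that $\sum_n[nF(h_n)]^{-2}<\infty$, where $F(h_n)$ is the small ball probability at the $n$th bandwidth. This series controls the fourth moments of the untruncated summands, so that no truncation is needed.

The tools themselves are classical. The identity is the usual linearization of a ratio. Bounding the moments of a ratio by viewing it as a convex combination is an idea found in \cite{Stone} and \cite{DL}. The computation for a single observation follows \cite{FMV}. We obtain the iterated logarithm by the embedding method of \cite{Strassen}; Brownian approximation was applied to recursive kernel estimators by \cite{WD}. Only textbook results are used without proof.

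Section \ref{results} gives the assumptions and the theorems. Section \ref{example} shows by an example that our moment condition is sharp, and Section \ref{proofs} contains the proofs.

\section{Recursive functional regression}\label{results}
\subsection{Notations and assumptions}
Let $(\X_i,Y_i)_{i\geq1}$ be independent copies of a pair $(\X,Y)$ with values in ${\cal E}\times\R$, where ${\cal E}$ carries a semi-norm $\|\cdot\|$ and the associated topology. Write $r(\X)=\Eb(Y|\X)$ and $\sigma_\varepsilon^2(\X)=\Var(Y|\X)$. Fix $\chi\in{\cal E}$, put $D=\|\X-\chi\|$, and let $F$ be the distribution function of $D$. Given $\ell\in[0,1]$, a kernel $K$ and positive bandwidths $(h_n)$, the estimator is
$$r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nw_iY_i}{\sum_{i=1}^nw_i},\qquad w_i=\frac{1}{F(h_i)^{\ell}}K\left(\frac{\|\X_i-\chi\|}{h_i}\right).$$
We work under the first four assumptions of \cite{ACT}.
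\begin{description}
\item[H1] $F(0)=0$, both $r$ and $\sigma_\varepsilon^2$ are continuous near $\chi$, and $\varphi(t)=\Eb[r(\X)-r(\chi)\,|\,D=t]$ has a derivative at $0$.
\item[H2] $K$ is bounded, vanishes outside $[0,1]$, and $\inf_{[0,1]}K>0$.
\item[H3] For each $s\in[0,1]$, the ratio $F(hs)/F(h)$ has a limit $\tau_0(s)$ as $h\to0$.
\item[H4] $h_n\to0$, $nF(h_n)\to\infty$, and the following limits exist and are finite:
\begin{description}
\item[(i)] $\displaystyle\alpha_{[\ell]}=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\frac{h_i}{h_n}\left[\frac{F(h_i)}{F(h_n)}\right]^{1-\ell}$;
\item[(ii)] $\displaystyle\beta_{[q]}=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\left[\frac{F(h_i)}{F(h_n)}\right]^{q}$, for every $q\leq2$.
\end{description}
\end{description}
The bandwidths need not be monotone. Assumption {\bf H4} implies that $F(h)>0$ for all $h>0$. It also implies that $\beta_{[q]}>0$ for $|q|\leq1$, because $\beta_{[q]}\beta_{[-q]}\geq1$ by the Cauchy--Schwarz inequality. The constants of \cite{FMV} are
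$$M_0=M(s\mapsto sK(s)),\quad M_1=M(K),\quad M_2=M(K^2),$$
where $M(g)=g(1)-\int_0^1g'(s)\tau_0(s)\,ds$.

Three conventions, which are tacit in \cite{ACT}, are needed to give the statements a meaning. The kernel is absolutely continuous on $[0,1]$, as the definition of the $M_j$ presupposes. The estimator equals $0$ when all the weights vanish. Finally, $\Eb(Y^2\ind_{\{D\leq\bar h\}})<\infty$, where $\bar h=\max_ih_i$; otherwise, the estimator has an infinite second moment for all large $n$.

\subsection{Main results}
The results are expressed in terms of
$$b_\ell=\varphi'(0)\frac{\alpha_{[\ell]}}{\beta_{[1-\ell]}}\frac{M_0}{M_1}\qquad\text{and}\qquad v_\ell=\frac{\beta_{[1-2\ell]}}{\beta_{[1-\ell]}^2}\frac{M_2}{M_1^2}\,\sigma_\varepsilon^2(\chi),$$
either of which may be zero. We begin with Theorem 1 of \cite{ACT}.

\begin{thm}\label{moments}
Under {\bf H1}--{\bf H4},
\begin{eqnarray*}
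\Eb\left[r_n^{[\ell]}(\chi)\right]-r(\chi)&=&[b_\ell+o(1)]\,h_n+O\left[\frac{1}{nF(h_n)}\right],\\
\Var\left[r_n^{[\ell]}(\chi)\right]&=&\frac{v_\ell+o(1)}{nF(h_n)}.
\end{eqnarray*}
\end{thm}
Adding the squared bias to the variance gives the quadratic error.
\begin{coro}\label{MSE}
Under {\bf H1}--{\bf H4}, if $nF(h_n)h_n^2\to c\in[0,\infty)$, then
$$nF(h_n)\,\Eb\left[\left(r_n^{[\ell]}(\chi)-r(\chi)\right)^2\right]\to v_\ell+c\,b_\ell^2.$$
\end{coro}

The almost sure rate and the limit law require one more assumption.
\begin{description}
\item[H5$'$] $\Eb(Y^4)<\infty$.
\end{description}

\begin{thm}\label{LIL}
Under {\bf H1}--{\bf H4} and {\bf H5$'$}, if $h_n[nF(h_n)/\ln\ln n]^{1/2}\to c\in[0,\infty)$, then
$$\limsup_{n\to\infty}\left[\frac{nF(h_n)}{\ln\ln n}\right]^{1/2}\left[r_n^{[\ell]}(\chi)-r(\chi)\right]=c\,b_\ell+\sqrt{2v_\ell}\quad a.s.$$
\end{thm}
This contains Theorem 2 of \cite{ACT}. Indeed, their condition $nh_n^2\to0$ gives $c=0$, and their assumption {\bf H5}, that $\Eb\exp(\lambda|Y|^\mu)<\infty$ for some $\lambda,\mu>0$, implies {\bf H5$'$}. Their logarithmic condition {\bf H6} is not used. The bandwidths of Corollary \ref{MSE} are now covered as well.

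\begin{thm}\label{CLT}
Under {\bf H1}--{\bf H4} and {\bf H5$'$}, if $h_n\sqrt{nF(h_n)}\to c\in[0,\infty)$, then
$$\sqrt{nF(h_n)}\left[r_n^{[\ell]}(\chi)-r(\chi)\right]\stackrel{\cal D}{\rightarrow}{\cal N}(c\,b_\ell,\,v_\ell).$$
\end{thm}
This is Theorem 3 of \cite{ACT}, with {\bf H5$'$} in place of {\bf H5} and without their logarithmic condition {\bf H7}.

\section{An example on the moment condition}\label{example}
The exponent in {\bf H5$'$} cannot be lowered. Given $p\in(2,4)$, choose $\gamma>1/2$ with $(p-2)\gamma<1$, and then $a\in(1/3,1/2)$ with $a(1+2\gamma)>1$. Take ${\cal E}=\R$, $\chi=0$, $\ell=0$, $K=\ind_{[0,1]}$ and $h_n=n^{-a}$, and let $\X$ be uniform on $(0,1)$. Given $\X=x$, let $Y$ take each of the values $\pm x^{-\gamma}$ with probability $x^{2\gamma}/2$, and the value $0$ otherwise.

Then $r=0$, $\sigma_\varepsilon^2=1$ and $\Eb|Y|^p<\infty$. Assumptions {\bf H1}--{\bf H4} hold, $v_0=1-a>0$, and $c=0$ in Theorems \ref{LIL} and \ref{CLT}. However,
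$$\sum_i\Pb(w_iY_i\neq0)\leq\sum_ih_i^{1+2\gamma}<\infty.$$
Almost surely, the numerator of the estimator is therefore eventually constant, while its denominator is of order $n^{1-a}$ by the strong law of large numbers. Hence $\sqrt{nF(h_n)}\,r_n^{[0]}(\chi)\to0$ a.s., and the conclusions of both theorems fail.

\section{Proofs}\label{proofs}
Below, $C$ is a positive constant that may change from line to line, and $\|\cdot\|_2$ is the norm of $L^2(\Pb)$. We abbreviate
$$F_i=F(h_i),\qquad m_n=nF_n,\qquad t_n=\sum_{i=1}^n\Eb w_i,\qquad V_n=\sum_{i=1}^nF_i^{1-2\ell}.$$
Let $U=[Y-r(\chi)]\ind_{\{D\leq\bar h\}}$, and let $U_i$ be its value at the $i$th observation, so that $w_iU_i=w_i[Y_i-r(\chi)]$. Set
$$\Delta_n=r_n^{[\ell]}(\chi)-r(\chi),\qquad G_n=\frac1{t_n}\sum_{i=1}^nw_iU_i,\qquad\delta_n=1-\frac1{t_n}\sum_{i=1}^nw_i.$$
Then $\Eb\delta_n=0$. Moreover, $(1-\delta_n)\Delta_n=G_n$, both sides being zero when all the weights vanish. In other words,
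\begin{equation}\label{identity}
\Delta_n=G_n+\delta_n\Delta_n.
\end{equation}

\subsection{Proof of Theorem \ref{moments}}
We use one lemma for each term on the right of \eqref{identity}.

\begin{lem}\label{linear}
Under {\bf H1}--{\bf H4}, we have $M_1>0$,
\begin{equation}\label{sizes}
t_n\sim\beta_{[1-\ell]}M_1m_nF_n^{-\ell},\qquad V_n\sim\beta_{[1-2\ell]}m_nF_n^{-2\ell},
\end{equation}
and
\begin{equation}\label{meanvar}
\Eb G_n=[b_\ell+o(1)]h_n,\qquad\frac1{V_n}\sum_{i=1}^n\Var(w_iU_i)\to\sigma_\varepsilon^2(\chi)M_2.
\end{equation}
In particular, $m_n\Var\,G_n\to v_\ell$.
\end{lem}

\begin{lem}\label{remainder}
Under {\bf H1}--{\bf H4}, we have
$$\|\delta_n\|_2=O(m_n^{-1/2}),\qquad\|\Delta_n\|_2=O(1),\qquad\|\delta_n^2\Delta_n\|_2=O(m_n^{-1}).$$
\end{lem}

By \eqref{identity}, the Cauchy--Schwarz inequality and Lemma \ref{remainder},
\begin{equation}\label{CS}
\|\Delta_n-G_n\|_2^2=\Eb\left(\Delta_n\cdot\delta_n^2\Delta_n\right)\leq C\,\|\Delta_n\|_2/m_n.
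\end{equation}
The right side tends to $0$, and $\|G_n\|_2\to0$ by Lemma \ref{linear}. Thus $\|\Delta_n\|_2\to0$, and the right side of \eqref{CS} is in fact $o(1/m_n)$. The standard deviations of $\Delta_n$ and $G_n$ therefore differ by $o(m_n^{-1/2})$, which gives $m_n\Var\,\Delta_n\to v_\ell$. The bias follows from the variance: since $\Eb\delta_n=0$,
$$|\Eb\Delta_n-\Eb G_n|=|\Cov(\delta_n,\Delta_n)|\leq\|\delta_n\|_2\,(\Var\,\Delta_n)^{1/2}=O(1/m_n),$$
and $\Eb G_n$ is given by \eqref{meanvar}. \hfill$\square$

\subsubsection{Proof of Lemma \ref{linear}}
If $g$ is absolutely continuous on $[0,1]$ and zero elsewhere, then
$$g(D/h)=g(1)\ind_{\{D\leq h\}}-\int_0^1g'(s)\ind_{\{D\leq hs\}}\,ds.$$
Taking expectations, we get from {\bf H3} and dominated convergence that
\begin{equation}\label{local}
\Eb g(D/h)/F(h)\to M(g)\quad\text{as }h\to0.
\end{equation}
In particular, $M_1\geq\inf_{[0,1]}K>0$. The continuity of $r$ forces $\varphi(0)=0$. Hence, by {\bf H1}, uniformly on $\{D\leq h\}$ as $h\to0$,
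$$\Eb(U|D)=\varphi'(0)D+o(h),\qquad\Eb(U^2|\X)=\sigma_\varepsilon^2(\chi)+o(1).$$
Applying \eqref{local} to $K(s)$, $sK(s)$ and $K^2(s)$ now yields, as $i\to\infty$,
\begin{eqnarray*}
\Eb w_i&=&F_i^{1-\ell}\,[M_1+o(1)],\\
\Eb(w_iU_i)&=&h_iF_i^{1-\ell}\,[\varphi'(0)M_0+o(1)],\\
\Var(w_iU_i)&=&F_i^{1-2\ell}\,[\sigma_\varepsilon^2(\chi)M_2+o(1)],
\end{eqnarray*}
where the second line shows that the squared mean is negligible in the third.

It remains to sum over $i$. Suppose that $a_i>0$ and that $(na_n)^{-1}\sum_{i\leq n}a_i$ has a finite limit $A$. Then $a_n\geq a_1/(Cn)$, so $\sum a_i=\infty$. By Toeplitz's lemma, $u_i\to u$ implies $\sum_{i\leq n}a_iu_i/\sum_{i\leq n}a_i\to u$, and so $\sum_{i\leq n}a_iu_i=na_n[Au+o(1)]$. By {\bf H4}, this applies to $a_i=F_i^{1-\ell}$, $h_iF_i^{1-\ell}$ and $F_i^{1-2\ell}$, and gives \eqref{sizes} and \eqref{meanvar}. \hfill$\square$

\subsubsection{Proof of Lemma \ref{remainder}}
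For $j=2,4$, the bound $\Eb w_i^j\leq CF_i^{1-j\ell}$, together with {\bf H4(ii)} and \eqref{sizes}, gives
\begin{equation}\label{weights}
t_n^{-j}\sum_{i=1}^n\Eb w_i^j=O(m_n^{1-j}).
\end{equation}
The case $j=2$ proves the first assertion.

Put $\psi(\X)=\Eb(U^2|\X)$. By {\bf H1}, there is a fixed integer $k$ such that $\psi(\X_i)\leq C$ whenever $i>k$ and $w_i>0$. Now $\Delta_n$ is either $-r(\chi)$ or a convex combination of the $U_i$ with $w_i>0$, whose coefficients depend only on the covariates. By Jensen's inequality,
$$\Eb\left(\Delta_n^2\,\big|\,\X_1,\X_2,\ldots\right)\leq R:=r(\chi)^2+C+\sum_{i=1}^k\psi(\X_i).$$
Since $\Eb R<\infty$, the second assertion follows.

Finally, let $H_n=t_n^{-1}\sum_{k<i\leq n}(w_i-\Eb w_i)$, which is independent of $R$. Expanding the fourth power and using \eqref{weights}, we find
$$\Eb H_n^4\leq3\Big(t_n^{-2}\sum_{i=1}^n\Eb w_i^2\Big)^2+16\,t_n^{-4}\sum_{i=1}^n\Eb w_i^4=O(m_n^{-2}).$$
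The first $k$ weights are bounded and $t_n\geq m_n/C$, so $|\delta_n|\leq|H_n|+C/m_n$. Therefore
$$\Eb(\delta_n^4\Delta_n^2)\leq\Eb(\delta_n^4R)\leq C\,(\Eb H_n^4+m_n^{-4})\,\Eb R=O(m_n^{-2}),$$
which is the third assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{LIL}}
We rely on the following three textbook facts, in which $W$ is a standard Brownian motion and $L(t)=[2t\ln\ln\max(t,3)]^{1/2}$.
\begin{description}
\item[(a)] {\it Kolmogorov's criterion.} If the $\xi_n$ are independent, $0<a_n\uparrow\infty$ and $\sum\Var(\xi_n)/a_n^2<\infty$, then $a_n^{-1}\sum_{i\leq n}(\xi_i-\Eb\xi_i)\to0$ a.s.
\item[(b)] {\it Skorokhod's embedding} \citep[Section 37]{Bill}. If $Z$ is centered with finite variance, there is a stopping time $\theta$ of $W$ such that $W(\theta)$ has the law of $Z$, $\Eb\theta=\Eb Z^2$ and $\Eb\theta^2\leq4\,\Eb Z^4$.
\item[(c)] {\it Khinchin's law} \citep[Section 5.1]{MP}. Almost surely, $\limsup_{t\to\infty}W(t)/L(t)=1$.
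\end{description}
Let $Z_i=w_iU_i-\Eb(w_iU_i)$. These variables do not depend on $n$, because the estimator is recursive and nothing has been truncated. By \eqref{sizes}, both $t_n$ and $V_n$ increase to infinity.

\begin{lem}\label{series}
Under {\bf H1}--{\bf H4} and {\bf H5$'$}, we have
$$\sum_{n}\frac{\Eb Z_n^4}{V_n^2}<\infty,\qquad\delta_n\to0\ \ a.s.,\qquad\ln\ln V_n\sim\ln\ln n.$$
\end{lem}

\begin{lem}\label{embed}
Let $(Z_n)$ be any independent centered variables, and let $0<V_n\uparrow\infty$. If $\sum\Eb Z_n^4/V_n^2<\infty$ and $V_n^{-1}\sum_{i\leq n}\Eb Z_i^2\to s^2$ with $0\leq s<\infty$, then
$$\limsup_{n\to\infty}\frac1{L(V_n)}\sum_{i=1}^nZ_i=s\quad a.s.$$
\end{lem}
Criteria of the kind given in Lemma \ref{embed} are well known; see \cite{Wittmann}. We include a proof because it is short in the case of fourth moments.

Put $s=[\sigma_\varepsilon^2(\chi)M_2]^{1/2}$ and $\rho=\beta_{[1-2\ell]}^{1/2}/(\beta_{[1-\ell]}M_1)$. Then $\rho s=\sqrt{v_\ell}$, and $\sqrt{m_nV_n}/t_n\to\rho$ by \eqref{sizes}. From \eqref{identity} and \eqref{meanvar}, we obtain
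\begin{equation}\label{master}
(1-\delta_n)\sqrt{m_n}\,\Delta_n=[b_\ell+o(1)]\,h_n\sqrt{m_n}+\frac{\rho+o(1)}{\sqrt{V_n}}\sum_{i=1}^nZ_i,
\end{equation}
where the $o(1)$ terms are not random. Divide by $\sqrt{\ln\ln n}$. The first term on the right then tends to $c\,b_\ell$. By \eqref{meanvar} and Lemmas \ref{series} and \ref{embed}, the second has upper limit $\sqrt2\,\rho s=\sqrt{2v_\ell}$ a.s. Since $\delta_n\to0$ a.s., the theorem is proved. \hfill$\square$

\subsubsection{Proof of Lemma \ref{series}}
Let $Q_n=\sum_{i\leq n}F_i^2$. Assumption {\bf H4(ii)} with $q=2$ gives $Q_n\leq CnF_n^2$. Hence, for $n\geq2$,
\begin{equation}\label{telescope}
\frac1{m_n^2}=\frac{F_n^2}{(nF_n^2)^2}\leq C\,\frac{Q_n-Q_{n-1}}{Q_n^2}\leq C\left(\frac1{Q_{n-1}}-\frac1{Q_n}\right),
\end{equation}
and $\sum m_n^{-2}<\infty$ by telescoping, as in the Abel--Dini test. Since $w_n\leq CF_n^{-\ell}$ and $\Eb U^4<\infty$, it follows from \eqref{sizes} that
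\begin{equation}\label{terms}
\frac{\Eb Z_n^4}{V_n^2}+\frac{\Var\,w_n}{t_n^2}\leq\frac{C}{m_n^2}.
\end{equation}
This proves the first assertion and, by {\bf (a)}, the second. Next, $F_1^2\leq Q_i\leq CiF_i^2$ shows that $(Cn)^{-1/2}\leq F_i\leq1$ for $i\leq n$. As $|1-2\ell|\leq1$, we deduce that $n^{1/2}/C\leq V_n\leq Cn^{3/2}$, which gives the third assertion. \hfill$\square$

\subsubsection{Proof of Lemma \ref{embed}}
Apply {\bf (b)} to $Z_1,Z_2,\ldots$ in turn, restarting $W$ after each stopping time. The strong Markov property provides independent durations $\theta_n$, with $\Eb\theta_n=\Eb Z_n^2$ and $\Eb\theta_n^2\leq4\,\Eb Z_n^4$. If $T_n=\theta_1+\cdots+\theta_n$ and $T_0=0$, the sequence $(W(T_n))$ has the same law as $(\sum_{i\leq n}Z_i)$, so it suffices to study $W(T_n)$. By {\bf (a)},
$$T_n/V_n\to s^2\quad a.s.$$

Suppose first that $s=0$. By {\bf (c)} applied to $\pm W$, the ratio $|W(t)|/[1+L(t)]$ is a.s. bounded on $[0,\infty)$. For large $n$, we have $L(T_n)/L(V_n)\leq(T_n/V_n)^{1/2}\to0$. Thus $W(T_n)/L(V_n)\to0$ a.s.

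Now let $s>0$, and let $\omega_n$ be the maximum of $|W(t)-W(T_{n-1})|$ over $[T_{n-1},T_n]$. A Brownian motion stopped at an integrable time is an $L^2$-bounded martingale, so Doob's maximal inequality gives $\Eb\omega_n^4\leq(4/3)^4\,\Eb Z_n^4$. The series $\sum(\theta_n^2+\omega_n^4)/V_n^2$ therefore has finite expectation, whence $\theta_n=o(V_n)$ and $\omega_n=o(\sqrt{V_n})$ a.s. Consequently, almost surely and uniformly in $t\in[T_{n-1},T_n]$, we have $t/V_n\to s^2$ and
$$\frac{W(T_n)}{L(V_n)}=[s+o(1)]\,\frac{W(t)}{L(t)}+o(1).$$
These intervals cover $[0,\infty)$, and {\bf (c)} concludes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{CLT}}
By Lemma \ref{series} and Kronecker's lemma, $V_n^{-2}\sum_{i\leq n}\Eb Z_i^4\to0$. In view of \eqref{meanvar}, we get
$$V_n^{-1/2}\sum_{i=1}^nZ_i\stackrel{\cal D}{\rightarrow}{\cal N}(0,s^2),\qquad s^2=\sigma_\varepsilon^2(\chi)M_2,$$
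from Lyapunov's theorem if $s>0$, and from Chebyshev's inequality if $s=0$. Since $\delta_n\to0$ a.s., the result follows from \eqref{master} and Slutsky's lemma. \hfill$\square$

\medskip
\noindent{\it Remark.} If all the moments of $Y$ are finite, as they are under {\bf H5}, it is enough to assume {\bf H4(ii)} for $q\leq q_0$, with some $q_0\in(1,2)$. Indeed, exponents $q>1$ were used only in Lemma \ref{series}. H\"older's inequality gives $\Eb(U^4\ind_{\{D\leq h_n\}})\leq CF_n^{2-q_0}$, so the left side of \eqref{terms} is at most $C/(n^2F_n^{q_0})$. This is summable, by the computation \eqref{telescope} with $Q_n=\sum_{i\leq n}F_i^{q_0}$. Also, $F_i\geq(Cn)^{-1/q_0}$ for $i\leq n$, so that $V_n$ still lies between two positive powers of $n$.

\end{document}
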